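# On the probability level at which resetting pays off in stochastic MPC: An exact crossover for symmetric problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare robust-stochastic, multi-step and indirect feedback stochastic model predictive control (MPC) when each scheme is given its best linear tube controller. We consider linear systems started at the origin, i.i.d. disturbances with a bounded symmetric log-concave distribution, symmetric half-space chance constraints at a level $p$, no hard constraints, and an average quadratic cost. We show that a level $p^\star$, which depends only on the disturbance distribution, separates two regimes. For $p\le p^\star$, indirect feedback is at least as good as every multi-step horizon on every strictly feasible plant, and its optimal cost is that of the best linear controller. For $p>p^\star$, each finite horizon, including the robust-stochastic one, is strictly better than all other horizons on some plant. We prove $5/6\le p^\star\le p_{\mathrm G}\approx0.895$. Both bounds are sharp, and uniform disturbances on a box give $p^\star=5/6$. For $p>p_{\mathrm G}$, the cost ratio between indirect feedback and robust-stochastic MPC is unbounded over plants. If the cost may be centred away from the origin, this ratio is unbounded for every $p\in(1/2,1)$.

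## I. Introduction

Stochastic MPC (SMPC) enforces chance constraints by tightening the constraints on a nominal prediction. The schemes with closed-loop guarantees differ mainly in how often this prediction is reset to the measured state.

*Resetting the nominal state:* Robust-stochastic MPC (RS-MPC) resets at every step and treats all but one disturbance by worst-case bounds [2], compare also [3], [4]. Indirect feedback SMPC (IF-SMPC) never resets and uses the quantiles of the accumulated error [5]. Köhler, Geuss and Zeilinger [1] connect the two by a multi-step scheme (MS-SMPC), which resets every $M$ steps. They argue that IF-SMPC is the more conservative scheme as the probability level $p$ tends to one, and that RS-MPC is more conservative when worst-case bounds are loose. In their simulations, the cost of MS-SMPC lies between those of the other two.

*Existing comparisons:* IF-SMPC recovers the LQR performance if the LQR satisfies the chance constraints [6], see [7] for an extension to risk constraints. Numerical examples in which either initialization is better appear in [1], [8]. These results concern inactive constraints or particular designs. They leave open whether an observed advantage of resetting disappears once the tube controller is retuned.

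*Related tools:* Linear chance-constrained controllers are designed by semidefinite programming in [9]. Moment relaxations give lower bounds on the cost of nonlinear policies [10], [11]. We use the least-squares linearization of a bounded signal, which goes back to Bussgang [12] and appears as the degree-one part of a Boolean function [13]. We also use the convexity of chance constraints under symmetric log-concave distributions [14], [15].

*Contribution:* We ask: **if every scheme is given its best linear tube controller, from which probability level on can resetting help?** To our knowledge, this question has not been studied. For bounded symmetric log-concave disturbances, symmetric chance constraints and average quadratic cost, we obtain the following answer.

- There is an exact crossover level $p^\star$. Up to $p^\star$, the choice $M=\infty$ is optimal for every strictly feasible plant. Above $p^\star$, every finite $M$ is the unique best choice for some plant (Theorem 1).
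- The level $p^\star$ always lies between $5/6$ and $p_{\mathrm G}\approx0.895$, and this range cannot be reduced (Theorem 2).
- For $p\le5/6$, IF-SMPC with a static gain from one semidefinite program is at least as good as every RS-MPC design (Proposition 1).
- For $p>p_{\mathrm G}$, the best IF-SMPC design can be worse than RS-MPC by an arbitrarily large factor (Theorem 3).

*Outline:* Sections II and III introduce the problem and the schemes. Section IV derives the crossover, Section V studies the size of the gap, and Section VI gives an example. Section VII concludes, and the longer proofs are in the appendix.

*Notation:* The Euclidean norm is $|\cdot|$, and $\|f\|=(\mathbb E f^2)^{1/2}$ for a random variable $f$. The $j$-th row of $H$ is $H_j$, and $w_{(1)}$ is the first component of $w$. The mean over a finite index set is $\operatorname{avg}$. For a standard normal variable $G$, we set
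$$m:=\mathbb E|G|=\sqrt{2/\pi},\qquad p_{\mathrm G}:=\Pr[G\le1/m]\approx0.895 .$$

## II. Problem setup

We consider the system
$$x(k+1)=Ax(k)+Bu(k)+Dw(k),\qquad x(0)=0,\tag{1}$$
with $(A,B)$ stabilizable. The matrix $D$ has full column rank, so past disturbances can be reconstructed. We set $w(k)=0$ for $k<0$.

**Assumption 1.** The disturbances $w(k)$, $k\ge0$, are i.i.d. with a log-concave density that is symmetric about the origin and has compact support $\mathcal W$. Their covariance is normalized to the identity.

Examples are uniform distributions on symmetric convex bodies and symmetrically truncated Gaussians. For a level $p\in(1/2,1)$, the constraints are
$$\Pr[H_jx(k)\le1]\ge p,\qquad\Pr[-H_jx(k)\le1]\ge p\qquad\text{for all }j,k.\tag{2}$$
The stage cost is $\ell(x,u)=x^\top Qx+u^\top Ru$ with $Q,R\succ0$, and performance is measured by
$$\ell_{\mathrm{avg}}:=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\mathbb E\,\ell(x(k),u(k)).\tag{3}$$
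We call $(A,B,D,H,Q,R)$ a *plant*.

**Remark 1** (Scope). Input bounds are included by storing the last input in the state. RS-MPC then enforces them surely, while IF-SMPC enforces them with probability $p$. We do not treat bounds that IF-SMPC must also meet surely, and we do not compare transients or regions of attraction. The simulations in [1] have a one-sided constraint and hard input bounds, so they are outside this setup.

## III. Preliminaries – quantiles and tightened constraints

### A. Quantiles of linear forms

A *linear form* is a finite sum $e=\sum_lh_l^\top w(l)$ with deterministic coefficients. Its $p$-quantile is
$$q(e):=\min\{\gamma:\Pr[e\le\gamma]\ge p\}.$$

**Lemma 1** (adapted from [14]–[16]). The map $q$ is a norm on the linear forms, and
$$c_p\|e\|\le q(e)\le C_p\|e\|,\qquad c_p=\sqrt2\,(p-\tfrac12),\quad C_p=(2-2p)^{-1/2}.\tag{4}$$
Deleting from $e$ the terms of some time instants does not increase $q(e)$.

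*Proof.* For a random vector $W$ with a symmetric log-concave density and $p>1/2$, the set $\{h:\Pr[h^\top W\le1]\ge p\}$ is convex [14], [15]. For the stacked disturbances, this set is $\{q\le1\}$. Since $q$ is even and positively homogeneous, it is a seminorm.

The upper bound in (4) follows from symmetry and Chebyshev's inequality. A nonzero form $e$ has a symmetric log-concave density, which is at most $1/(\sqrt2\|e\|)$ [16]. This gives the lower bound.

Finally, reversing the sign of the terms to be deleted preserves the distribution of $e$. The shortened form is the mean of $e$ and this reversed copy. ∎

We extend $q$ by continuity to forms with square-summable coefficients.

### B. The SMPC schemes

A *tube controller* is a law
$$u(k)=Kx(k)+\sum_{l=0}^{d-1}L_lw(k-1-l)+c(k),\tag{5}$$
where $A+BK$ is Schur, $d$ is finite, and $c(k)$ is optimized online. The case $d=0$ is the static gain of [1]. In general, (5) is a static gain for the state augmented by $d$ past disturbances.

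The *response* $Z=(X_l,U_l)_{l\ge0}$ of (5) is given by $U_l=KX_l+L_l$, with $L_l=0$ for $l\ge d$, and
$$X_0=D,\qquad X_{l+1}=AX_l+BU_l.\tag{6}$$
For $c\equiv0$, the average cost is
$$\mathcal C(Z):=\sum_{l\ge0}\operatorname{tr}(X_l^\top QX_l+U_l^\top RU_l).$$

The contribution of the last $i\le t$ disturbances to $H_jx(t)$ is
$$e_j^i(t):=\sum_{l=0}^{i-1}H_jX_lw(t-1-l).$$
Thus $H_jx(t)-e^i_j(t)$ is the nominal prediction of $H_jx(t)$ started at time $t-i$. For a horizon $M\in\{1,2,\dots,\infty\}$, the tightenings of [1] are
$$\gamma_{i,j}=q(e_j^i),\qquad\beta^M_{i,j}=\gamma_{\min\{i,M\},j}+\sum_{l=M}^{i-1}\max_{w\in\mathcal W}H_jX_lw.\tag{7}$$
By Lemma 1, $\beta^M_{i,j}\ge\gamma_{i,j}$, and $\gamma_{i,j}$ increases to a limit $\gamma_{\infty,j}$. We call a plant *strictly feasible* if some tube controller has $\gamma_{\infty,j}<1$ for all $j$.

Let $M_t=t$ for $t<M$ and $M_t=M+\operatorname{mod}(t,M)$ otherwise. Let
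$$\tau(t,k)=\min\{t-M_t,\ M\lfloor k/M\rfloor\},$$
with $\tau=0$ for $M=\infty$. At time $k$, the scheme with horizon $M$ solves
$$\begin{aligned}\min_{c(k),\dots,c(k+N-1)}\ &\sum_{t\ge k}\ell(\bar x(t),\bar u(t))\\ \text{s.t. }\ &|H_jx(t)-e_j^i(t)|\le1-\beta^M_{i,j},\quad i=t-\tau(t,k),\quad\text{for all }t>k\text{ and all }j,\end{aligned}\tag{8}$$
and applies $c(k)$. Here $c(t)=0$ for $t\ge k+N$, and $\bar x,\bar u$ are the mean predictions at time $k$.

Problem (8) is RS-MPC for $M=1$ and IF-SMPC for $M=\infty$. For the other values of $M$ and $N\ge2M$, it is the MS-SMPC of [1]. We have written the terminal ingredients as infinite tails and dropped the redundant constraint at $t=k$.

Since $\tau(t,t-1)=t-M_t$, all these schemes belong to the following class, with $e_j(t)=e_j^{M_t}(t)$.

**Definition 1.** A causal controller is *tightened* if for all $t$ and $j$ there is a linear form $e_j(t)$ in $w(0),\dots,w(t-1)$ such that almost surely
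$$|H_jx(t)-e_j(t)|\le1-q(e_j(t)).\tag{9}$$

Every tightened controller satisfies (2). The class contains all controllers that satisfy the constraints robustly, and all controllers that satisfy them conditionally on the previous step, as in [3], [4]. It need not contain schemes whose errors depend on the online optimization, such as [17], [18].

Let $J_M$ be the infimum of $\ell_{\mathrm{avg}}$ over all tube controllers and all $N$ for which (8) is feasible at all times, with $\inf\emptyset=\infty$. Let $J_{\mathrm{lin}}$ be the infimum of $\mathcal C(Z)$ over all tube controllers with $\gamma_{\infty,j}\le1$ for all $j$. With such a tube, IF-SMPC is feasible at $k=0$, remains feasible, and satisfies $\ell_{\mathrm{avg}}\le\mathcal C(Z)$, see [5] and [1, Thm. 2]. Hence
$$J_\infty\le J_{\mathrm{lin}}.\tag{10}$$

## IV. The crossover level

### A. Conceptual idea

For a function $f$ of finitely many disturbances, its least-squares linear fit is
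$$\Pi f:=\sum_l\mathbb E[fw(l)]^\top w(l).$$
Applying $\Pi$ to all closed-loop signals preserves the dynamics and does not increase the cost. However, the fit of a signal bounded by one can exceed one. Whether the fitted controller satisfies the chance constraints depends on how often this happens. We therefore define
$$p^\star:=\inf_{|f|\le1}\Pr[\Pi f\le1],\tag{11}$$
where $f$ ranges over the measurable functions of finitely many disturbances. This number depends only on the disturbance distribution.

**Lemma 2.**

(i) If $p\le p^\star$, then $q(\Pi f)\le\operatorname{ess\,sup}|f|$ for every bounded $f$.

(ii) We have $p>p^\star$ if and only if there are a linear form $\xi\ne0$ and $\theta\in(0,1)$ such that
$$\mathbb E[\xi e]\le\theta\,q(e)\,\mathbb E|\xi|\quad\text{for all linear forms }e.\tag{12}$$

(iii) If $p>p_{\mathrm G}$, there is $\theta\in(0,1)$ such that (12) holds for $\xi=n^{-1/2}\sum_{i=1}^ns_iw_{(1)}(i)$, for all large $n$ and all $s\in\{\pm1\}^n$.

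*Proof.* (i) This is (11) together with homogeneity.

(ii) If $p>p^\star$, some $f$ with $|f|\le1$ has $q(\Pi f)>1$. Consider the linear forms in the disturbances on which $f$ depends. On this finite-dimensional space, a supporting functional of $q$ at $\Pi f$ is a form $\xi$ with $\mathbb E[\xi e]\le q(e)$ and $\mathbb E[\xi\,\Pi f]=q(\Pi f)$. The inequality extends to all $e$ by deleting the other terms. Moreover,
$$\mathbb E|\xi|\ge\mathbb E[\xi f]=q(\Pi f)>1,$$
so (12) holds with $\theta=1/\mathbb E|\xi|$. Conversely, (12) with $e=\Pi\operatorname{sign}\xi$ gives $q(e)\ge1/\theta>1$, and hence $p>p^\star$.

(iii) By symmetry, let all $s_i=1$. Delete the terms of $e$ outside $\{1,\dots,n\}$ and average over the permutations of these instants. This preserves $\mathbb E[\xi e]$ and does not increase $q(e)$. We may thus assume $e=h^\top W_n$ with $W_n=n^{-1/2}\sum_{i=1}^nw(i)$, and then $\mathbb E[\xi e]\le|h|$.

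Let $z_p$ be the $p$-quantile of $G$. The central limit theorem gives $\mathbb E|\xi|\to m$ and $q(h^\top W_n)\to z_p|h|$. The second convergence is uniform on the unit sphere, because these norms are $C_p$-Lipschitz. Since $p>p_{\mathrm G}$ means $mz_p>1$, any $\theta\in(1/(mz_p),1)$ works. ∎

Inequality (12) is invariant under scaling $\xi$ and relabelling the disturbances. It says that constraint range spent on a tube yields less correlation with $\xi$ than the same range spent on $\operatorname{sign}\xi$. Indeed, for any random variable $v$ and linear form $e$,
$$|v-e|\le1-\rho,\quad\rho\ge q(e)\quad\Longrightarrow\quad\mathbb E[v\xi]\le\big(1-(1-\theta)\rho\big)\,\mathbb E|\xi|.\tag{13}$$

### B. Main result

**Theorem 1.** Let Assumption 1 hold and $p\in(1/2,1)$.

(a) If $p\le p^\star$, then on every strictly feasible plant every tightened controller has $\ell_{\mathrm{avg}}\ge J_{\mathrm{lin}}$. In particular,
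$$J_\infty=J_{\mathrm{lin}}\le J_M\quad\text{for all }M.$$

(b) If $p>p^\star$, then for every finite $M\ge1$ there is a strictly feasible plant with
$$J_M<\inf\{J_{M'}:M'\in\{1,2,\dots,\infty\},\ M'\ne M\}.$$
The strict inequality holds already if the scheme with horizon $M$ uses the static gain $K=0$.

The proof is in Appendix B. Part (a) says that up to $p^\star$, neither resetting nor online optimization improves the average cost of a well-tuned linear controller. Part (b) says that above $p^\star$, no member of the multi-step family with finite $M$ can be dropped. In particular, an intermediate horizon can be strictly better than both RS-MPC and IF-SMPC.

### C. Location of the crossover

**Theorem 2.** Under Assumption 1,
$$5/6\le p^\star\le p_{\mathrm G}.$$
For the uniform distribution on a box, $p^\star=5/6$. For a scalar Gaussian truncated to $[-a,a]$ and normalized, $p^\star\to p_{\mathrm G}$ as $a\to\infty$.

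*Proof.* A linear form $e$ is symmetric and unimodal. By Khintchine's representation [19], it is distributed as $YV$, with $Y$ uniform on $[-1,1]$ and $V\ge0$ independent of $Y$. We have $\mathbb EV^2=3\|e\|^2$ and $(1-1/y)_+\le4y^2/27$ for $y>0$. For $a>0$, this yields
$$\mathbb E|e|=\tfrac12\mathbb EV\le\tfrac{\sqrt3}2\|e\|,\qquad\Pr[e>a]=\tfrac12\mathbb E(1-a/V)_+\le\frac{2\|e\|^2}{9a^2},\tag{14}$$
where the second bound is Gauss's inequality. If $|f|\le1$, then $\|\Pi f\|^2=\mathbb E[f\,\Pi f]\le\mathbb E|\Pi f|$. Therefore
$$\|\Pi f\|^2\le3/4,\tag{15}$$
and (14) gives $\Pr[\Pi f>1]\le1/6$. The bound $p^\star\le p_{\mathrm G}$ follows from Lemma 2(ii) and (iii).

For the box, take $f=\operatorname{sign}w_{(1)}(0)$. Then $\Pi f$ is uniform on $[-3/2,3/2]$ and exceeds one with probability $1/6$.

For the truncated Gaussian, couple each $w(l)$, independently over $l$, with a standard normal variable at $L^2$-distance $\varepsilon$, where $\varepsilon\to0$ as $a\to\infty$. Every form $e$ with $\|e\|=1$ is then at distance $\varepsilon$ from a standard normal variable. Write $\Pi f=\sigma e$ with $\|e\|=1$ and $\sigma\ge0$. Then $\sigma=\mathbb E[fe]\le m+\varepsilon$, and Chebyshev's inequality gives
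$$\Pr[\Pi f>1]\le\Pr\big[G>(m+\varepsilon)^{-1}-\sqrt\varepsilon\,\big]+\varepsilon .$$
The right-hand side does not depend on $f$ and tends to $1-p_{\mathrm G}$. ∎

### D. A static gain suffices against RS-MPC

The tubes in Theorem 1(a) may need memory. For the comparison with RS-MPC at $p\le5/6$, this is unnecessary.

The number $\gamma_{1,j}=q(H_jDw(0))$ does not depend on the tube. We call a causal controller *one-step safe* if almost surely
$$|H_j(Ax(k)+Bu(k))|\le1-\gamma_{1,j}\quad\text{for all }j,k.\tag{16}$$
This is (2) at time $k+1$, conditioned on the history up to time $k$. It holds for every RS-MPC design and for every robustly safe controller. Consider the semidefinite program
$$\begin{aligned}\min_{S=\left[\begin{smallmatrix}S_{xx}&S_{xu}\\S_{ux}&S_{uu}\end{smallmatrix}\right]\succeq0}\ &\operatorname{tr}(QS_{xx})+\operatorname{tr}(RS_{uu})\\ \text{s.t. }\ &S_{xx}=[A\ B]\,S\,[A\ B]^\top+DD^\top,\\ &H_j[A\ B]\,S\,[A\ B]^\top H_j^\top\le\tfrac34(1-\gamma_{1,j})^2\quad\text{for all }j.\end{aligned}\tag{17}$$

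**Proposition 1.** Let Assumption 1 hold, let $p\in(1/2,5/6]$, and suppose that a one-step safe controller with finite cost exists. Then (17) has a minimizer. From it one obtains a stabilizing static gain $K$ such that both $u=Kx$ and IF-SMPC with the tube $K$ satisfy (2) and cost no more than any one-step safe controller.

The proof is in Appendix C. Programs of this type are familiar from [9], [10]. What matters here is that one constant, $3/4$, makes (17) both a lower bound for nonlinear controllers and a feasible linear design. Together with Theorems 1(b) and 2, this shows that for uniform disturbances on a box, the crossover between RS-MPC and IF-SMPC is $5/6$ also within the static gains of [1].

## V. Size of the gap above the crossover

Theorem 1(b) gives a strict advantage, which may be small. Above $p_{\mathrm G}$, the advantage can be arbitrarily large, for every distribution in our class.

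**Theorem 3.** Let Assumption 1 hold, let $M$ be finite, and let $p\in(1/2,1)$.

(a) If $p>p_{\mathrm G}$, then $J_\infty/J_M$ is unbounded over the strictly feasible plants.

(b) If stage costs $(x-x_{\mathrm r})^\top Q(x-x_{\mathrm r})+u^\top Ru$ with a reference $x_{\mathrm r}$ are allowed, then $J_\infty/J_M$ is unbounded for every $p\in(1/2,1)$.

The proof is in Appendix D. The plants used there are constructed for the purpose and have many inputs.

For uniform disturbances on a box, the worst-case value of $J_\infty/J_1$ is thus at most one for $p\le5/6$, larger than one for $p>5/6$, and infinite for $p>p_{\mathrm G}$. We do not determine its size for $p^\star<p\le p_{\mathrm G}$. By Theorem 2, this interval shrinks to a point as truncated Gaussians approach the Gaussian.

Part (b) shows that Theorem 1(a) needs the centred cost. When the cost drives the state onto a constraint, as the economic cost in [1, Case 2] does, the weakness of IF-SMPC is not confined to $p\to1$.

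## VI. Comparison in closed form

Let $w$ be scalar and uniform, so that $\xi(t)=w(t-2)/\sqrt3$ is uniform on $[-1,1]$. The state consists of $v(t)=u(t-1)$ and the last two disturbances. The constrained outputs are $v$ and $v-2\xi$. Up to a constant, the cost is $\delta v^2-2v\xi$ (see Appendix A). As $\delta\to0$, the task is to maximize the average of $\mathbb E[v\xi]$. Let $\kappa=2p-1=q(\xi)$.

RS-MPC is feasible with the tube $v=\xi$. Its first-step constraints are $|v|\le1$ and $|v-2\xi|\le1$, which admit $v=\operatorname{sign}\xi$. Its value is therefore $1/2$.

For IF-SMPC, let $L$ be the coefficient of $\xi$ in the tube response of $v$. By Lemma 1, further terms can only increase the tightening. The nominal part of $v$ has the range $1-\kappa\max\{|L|,|2-L|\}$, which must be nonnegative. The value is thus
$$\max_L\ \frac L3+\frac{1-\kappa\max\{|L|,|2-L|\}}2=\begin{cases}1/(3\kappa),&p\le5/6,\\ 5/6-\kappa/2,&p\ge5/6.\end{cases}$$
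The best linear controller has $L=1/\kappa$ and the value $1/(3\kappa)$.

| $p$ | 0.7 | 0.8 | 5/6 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| Best linear controller | 0.833 | 0.556 | 0.500 | 0.417 | 0.340 |
| Best IF-SMPC | 0.833 | 0.556 | 0.500 | 0.433 | 0.343 |
| Best RS-MPC | 0.500 | 0.500 | 0.500 | 0.500 | 0.500 |

*Table I. Optimal values of $\mathbb E[v\xi]$, computed from the formulas above. Larger is better.*

The three values meet at $p=5/6$. Hence, a plant with three states and one input already exhibits the crossover.

## VII. Conclusion

We compared the SMPC schemes of [1] after tuning the tube controller of each. For symmetric problems with bounded log-concave disturbances and no hard constraints, resetting the nominal state can improve the average cost on some plant exactly when $p>p^\star$, and $p^\star$ lies between $5/6$ and $p_{\mathrm G}\approx0.895$. Up to this level, tuning a linear controller is enough. Above it, every finite multi-step horizon is the best one for some plant, and above $p_{\mathrm G}$ the benefit of resetting is unbounded over plants.

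## References

[1] J. Köhler, F. Geuss, M. N. Zeilinger, "On stochastic MPC formulations with closed-loop guarantees: Analysis and a unifying framework," Proc. IEEE CDC, 2023. Extended version: arXiv:2304.00069.

[2] B. Kouvaritakis, M. Cannon, *Model Predictive Control: Classical, Robust and Stochastic*, Springer, 2016.

[3] M. Korda, R. Gondhalekar, J. Cigler, F. Oldewurtel, "Strongly feasible stochastic model predictive control," Proc. IEEE CDC-ECC, 2011.

[4] M. Lorenzen, F. Dabbene, R. Tempo, F. Allgöwer, "Constraint-tightening and stability in stochastic model predictive control," IEEE Trans. Autom. Control 62, 2017.

[5] L. Hewing, K. P. Wabersich, M. N. Zeilinger, "Recursively feasible stochastic model predictive control using indirect feedback," Automatica 119, 2020.

[6] L. Hewing, M. N. Zeilinger, "Performance analysis of stochastic model predictive control with direct and indirect feedback," Proc. IEEE CDC, 2020.

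[7] J. Schießl, R. Ou, M. H. Baumann, T. Faulwasser, L. Grüne, "Closed-loop analysis of linear stochastic MPC with risk-averse constraints," arXiv:2604.11183, 2026.

[8] G. C. Calafiore, "Collective tube model predictive control with distribution-free joint safety certificates," arXiv:2609.26339, 2026.

[9] G. Schildbach, P. Goulart, M. Morari, "Linear controller design for chance constrained systems," Automatica 51, 2015.

[10] Y. Wang, S. Boyd, "Performance bounds for linear stochastic control," Systems & Control Letters 58, 2009.

[11] D. Kuhn, W. Wiesemann, A. Georghiou, "Primal and dual linear decision rules in stochastic and robust optimization," Math. Programming 130, 2011.

[12] J. J. Bussgang, "Crosscorrelation functions of amplitude-distorted Gaussian signals," MIT RLE Tech. Rep. 216, 1952.

[13] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

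[14] M. Meyer, S. Reisner, "A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces," Geom. Dedicata 37, 1991.

[15] C. M. Lagoa, X. Li, M. Sznaier, "Probabilistically constrained linear programs and risk-adjusted controller design," SIAM J. Optim. 15, 2005.

[16] D. Hensley, "Slicing convex bodies – bounds for slice area in terms of the body's covariance," Proc. Amer. Math. Soc. 79, 1980.

[17] J. Köhler, M. N. Zeilinger, "Recursively feasible stochastic predictive control using an interpolating initial state constraint," arXiv:2203.01073, 2022.

[18] M. Bartos, A. Didier, J. Sieber, J. Köhler, M. N. Zeilinger, "Stochastic MPC with online-optimized policies and closed-loop guarantees," arXiv:2502.06469, 2025.

[19] S. Dharmadhikari, K. Joag-Dev, *Unimodality, Convexity, and Applications*, Academic Press, 1988.

[20] Yu. Lyubarskii, R. Vershynin, "Uncertainty principles and vector quantization," IEEE Trans. Inf. Theory 56, 2010.

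## Appendix

### A. Auxiliary results

For a causal controller, define $Z^k=(X^k_l,U^k_l)_{l\ge0}$ by
$$X_l^k=\mathbb E[x(k)w(k-1-l)^\top],\qquad U_l^k=\mathbb E[u(k)w(k-1-l)^\top].$$
These are the coefficients of $\Pi x(k)$ and $\Pi u(k)$.

**Lemma 3.** If $\ell_{\mathrm{avg}}<\infty$, the closed convex hull of $\{Z^k\}$ in the space of square-summable sequences contains a sequence $Z$ that satisfies (6) and $\mathcal C(Z)\le\ell_{\mathrm{avg}}$.

*Proof.* The map $\mathcal C^{1/2}$ is an equivalent Hilbert norm. Bessel's inequality gives $\mathcal C(Z^k)\le\mathbb E\,\ell(x(k),u(k))$. Hence the averages $\bar Z^T=T^{-1}\sum_{k<T}Z^k$ satisfy $\limsup_T\mathcal C(\bar Z^T)\le\ell_{\mathrm{avg}}$.

Let $Z$ be a weak limit point of these averages. It lies in the closed convex hull, and $\mathcal C(Z)\le\ell_{\mathrm{avg}}$. By (1) and causality, $Z^0=0$, $X_0^{k+1}=D$ and $X_{l+1}^{k+1}=AX_l^k+BU_l^k$. Thus
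$$\bar X^T_0=(1-1/T)D,\qquad A\bar X_l^T+B\bar U_l^T=\bar X^T_{l+1}+X^T_{l+1}/T .$$
Since $\mathcal C(Z^T)=O(T)$, the last term tends to zero, and $Z$ satisfies (6). ∎

All our examples are *delay plants*. Their state $x(t)$ consists of $v(t)=u(t-1)$ and finitely many past disturbances $w(t-1),w(t-2),\dots$. The matrix $A$ is then nilpotent. We attribute to time $t$ the cost
$$g(t)=x(t)^\top Qx(t)+v(t)^\top Rv(t).$$
The upper limit of the time averages of $\mathbb Eg(t)$ is at most $\ell_{\mathrm{avg}}$, with equality if $v$ is bounded.

Any quadratic form in the state that is strictly convex in $v$ can be realized as $g$, after adding a large multiple of the squared norm of the stored disturbances. This addition changes $\ell_{\mathrm{avg}}$ by a constant that does not depend on the controller. In the following, $t$ is large enough for all stored disturbances to have nonnegative time index, unless stated otherwise.

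**Lemma 4.** Let $M$ be finite. Consider a delay plant in which the outputs $H_jx(t)$, and the terms of $g(t)$ that involve $v(t)$, contain only disturbances $w(t-l)$ with $l\ge2M$. Suppose that $|H_jx|\le1/2$ for all $j$ whenever $v=0$ and the stored disturbances lie in $\mathcal W$. Then the plant is strictly feasible. The scheme with horizon $M$, $K=0$ and $d=0$ is feasible at all times, and it selects $v(t)$ to minimize $g(t)$ subject to $|H_jx(t)|\le1$ for all $j$.

*Proof.* With $K=0$, the variable $c(t-1)=v(t)$ affects the state only at time $t$. Problem (8) therefore decouples over $t$.

Let $a_l=\max_{w\in\mathcal W}H_jX_lw$. Then $a_l=0$ for $l\le2M-2$ and $\sum_la_l\le1/2$. Hence $\gamma_{\infty,j}\le1/2$ and $\beta^M_{i,j}=\sum_{l<i}a_l$. For $c=0$, the nominal prediction is bounded by $\sum_{l\ge i}a_l\le1-\beta^M_{i,j}$, which proves feasibility.

For $t=k+1$ we have $i=M_t\le2M-1$. Then $e_j^i(t)=0$ and $\beta^M_{i,j}=0$, so the constraint is $|H_jx(t)|\le1$. All disturbances that multiply $v(t)$ in $g(t)$ are known at time $k$. ∎

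### B. Proof – Theorem 1

**Part I. Below the crossover.** Let $p\le p^\star$, and consider a tightened controller with finite cost. By (9) and Lemmas 1 and 2(i),
$$q\big(\Pi H_jx(k)\big)\le q(e_j(k))+q\big(\Pi(H_jx(k)-e_j(k))\big)\le1 .$$
Thus every $Z^k$ lies in the closed convex set
$$\Big\{Z:\ q\Big(\sum_lH_jX_lw(l)\Big)\le1\text{ for all }j\Big\},$$
and so does the sequence $Z$ from Lemma 3.

Let $Z^\circ$ be the response of a tube controller with gain $K$ and $\gamma_{\infty,j}<1$ for all $j$. For $\lambda\in(0,1)$, the sequence $Z^{(\lambda)}=(1-\lambda)Z+\lambda Z^\circ$ satisfies (6), and it satisfies the quantile constraints strictly.

The coefficients $L_l=U_l^{(\lambda)}-KX_l^{(\lambda)}$ are square-summable. Truncating them at $l=d$ gives tube controllers. Since $A+BK$ is Schur, their responses converge in norm to $Z^{(\lambda)}$ as $d\to\infty$. By (4), they have $\gamma_{\infty,j}<1$ for large $d$. Hence $J_{\mathrm{lin}}\le\mathcal C(Z^{(\lambda)})$, and $\lambda\to0$ gives
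$$J_{\mathrm{lin}}\le\mathcal C(Z)\le\ell_{\mathrm{avg}}.$$
This applies to the schemes (8) for all $M$, including $M=\infty$. With (10), part (a) follows.

**Part II. A plant for the horizon $M$.** Let $p>p^\star$, and take $\xi$ and $\theta$ from Lemma 2(ii). After scaling and relabelling, we obtain a time-invariant linear form $\xi(t)$ in $w(t-2M),w(t-2M-1),\dots$ with $|\xi|\le1/2$, in which $w(t-2M)$ has a nonzero coefficient.

Let $\chi(t)$ be a multiple of $w_{(1)}(t-M)$ with $q(\chi)<1<\operatorname{ess\,sup}\chi$. Such a multiple exists because $p<1$. Consider the delay plant with two inputs and the outputs
$$y_1=v_1,\qquad y_2=v_1-\xi,\qquad y_3=v_2+\chi .$$
Its cost is
$$g=\delta v_1^2-2v_1\xi+v_2^2,$$
where $\delta>0$ is chosen below. We omit the constant discussed in Appendix A from all costs. If $M=1$, we drop $v_2$ and $y_3$.

Take the horizon $M$ and $K=0$. Problem (8) then decouples between $v_1$ and $v_2$. Lemma 4 applies to $v_1$, and $v_1=\operatorname{sign}\xi$ satisfies $|y_1|,|y_2|\le1$.

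For $y_3$ and $t\ge M$, the index in (8) satisfies $i\ge M_t\ge M$. The constraint therefore reads $|v_2|\le1-q(\chi)$. For $t<M$ we have $\chi(t)=0$, and it reads $|v_2|\le1$. So the scheme is always feasible and selects $v_2=0$. The plant is strictly feasible, and
$$J_M\le\delta-2\,\mathbb E|\xi|.\tag{18}$$

Now consider a horizon $M'\ne M$ with any tube. Let $e_1,e_2,e_3$ be the forms in (9). By (13) applied to $y_1$, we have $\mathbb E[v_1\xi]\le\mathbb E|\xi|$ at all times.

**Part III. Shorter horizons.** Let $M'<M$, and let $t$ be a multiple of $M'$. Then $M'_t=M'$, so $e_3$ involves only $w(t-1),\dots,w(t-M')$. It has zero mean and is independent of $\chi(t)$. Conditioning $|v_2+\chi-e_3|\le1$ on $\chi$ gives $|\mathbb E[v_2\mid\chi]+\chi|\le1$. Therefore
$$\mathbb Ev_2^2\ge\eta_1:=\mathbb E(|\chi|-1)_+^2>0 .$$
These times have frequency at least $1/M$, so
$$J_{M'}\ge-2\,\mathbb E|\xi|+\eta_1/M.\tag{19}$$

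**Part IV. Longer horizons.** Let $M<M'\le\infty$. The times with $M'_t\ge2M$ have frequency $\min\{1,\,2-2M/M'\}\ge1/M$.

At such a time, $\zeta:=e_1-e_2$ is the part of $\xi(t)$ formed by the $w(t-l)$ with $l\le M'_t$. This holds for every tube, because $y_1-y_2=\xi$. The form $\zeta$ is nonzero, and up to a time shift there are only finitely many possibilities for it. Put $\lambda=q(\zeta)>0$ and $v'=v_1-e_1$. Condition (9) gives
$$|v'|\le1-q(e_1),\qquad|v'-(\xi-\zeta)|\le1-q(e_1-\zeta).$$

*Case a):* $q(e_1)\ge\lambda/4$. By (13),
$$\mathbb E[v_1\xi]\le\mathbb E|\xi|-\tfrac\lambda4(1-\theta)\,\mathbb E|\xi| .$$

*Case b):* $q(e_1)<\lambda/4$. Then $q(e_1-\zeta)\ge3\lambda/4$. On the event $\Omega=\{\xi>0,\ \xi-\zeta<\lambda/4\}$, we obtain
$$v'\le1-\lambda/2\le1-q(e_1)-\lambda/4 .$$
Together with $\mathbb E[e_1\xi]\le q(e_1)\,\mathbb E|\xi|$, this yields
$$\mathbb E[v_1\xi]\le\mathbb E|\xi|-\tfrac\lambda4\,\mathbb E[\xi\mathbf 1_\Omega].$$
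The set $\Omega$ is open and contains disturbance sequences arbitrarily close to zero. The density is positive near zero, so $\mathbb E[\xi\mathbf 1_\Omega]>0$.

Let $\eta_2>0$ be the smallest of these finitely many losses. It does not depend on $M'$, the tube or $\delta$. Then
$$J_{M'}\ge-2\,\mathbb E|\xi|+2\eta_2/M.\tag{20}$$
Choose $\delta<\min\{\eta_1,2\eta_2\}/M$, omitting $\eta_1$ if $M=1$. Then (18)–(20) prove part (b). ∎

### C. Proof – Proposition 1

**Part I. Lower bound.** Consider a one-step safe controller with finite cost. By (15) and (16), each $Z^k$ satisfies
$$\sum_l|H_j(AX^k_l+BU^k_l)|^2\le\tfrac34(1-\gamma_{1,j})^2 .$$
This condition is closed and convex, so it also holds for the sequence $Z$ from Lemma 3. Hence
$$S=\sum_l\begin{bmatrix}X_l\\U_l\end{bmatrix}\begin{bmatrix}X_l\\U_l\end{bmatrix}^\top$$
is feasible for (17), with objective $\mathcal C(Z)\le\ell_{\mathrm{avg}}$. Since $Q,R\succ0$, a minimizer exists.

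**Part II. The gain.** Let $S$ be a minimizer. Put $K_0=S_{ux}S_{xx}^{+}$, using the pseudoinverse, and $\Phi=A+BK_0$. By the Schur complement,
$$S\succeq\begin{bmatrix}I\\K_0\end{bmatrix}S_{xx}\begin{bmatrix}I\\K_0\end{bmatrix}^\top.\tag{21}$$
Thus $S_{xx}\succeq DD^\top+\Phi S_{xx}\Phi^\top$, and iterating gives
$$P:=\sum_{l\ge0}\Phi^lDD^\top(\Phi^l)^\top\preceq S_{xx}.$$
Consequently, $\Phi$ is Schur on the invariant subspace $\mathcal R$ spanned by the columns of the matrices $\Phi^lD$.

The pair induced by $(\Phi,B)$ on the quotient by $\mathcal R$ is stabilizable. Adding a stabilizing gain for this pair to $K_0$ gives a stabilizing gain $K$ that agrees with $K_0$ on $\mathcal R$. The response of $K$ is $X_l=\Phi^lD$, $U_l=K_0X_l$. By (21) and $P\preceq S_{xx}$, its cost is at most the value of (17).

**Part III. Chance constraints.** For $i\ge1$, write $e_j^i(t)=H_jDw(t-1)+e'$. By (17) and (21),
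$$\|e'\|^2\le H_j\Phi P\Phi^\top H_j^\top\le\tfrac34(1-\gamma_{1,j})^2 .$$
Since $p\le5/6$, (14) gives $q(e')\le1-\gamma_{1,j}$. The triangle inequality yields $\gamma_{i,j}\le1$ for all $i$. Hence $u=Kx$ satisfies (2). The claim for IF-SMPC follows from the guarantee stated before (10). ∎

### D. Proof – Theorem 3

**Part I. A block that forces a margin.** We construct constraints under which resetting allows a variable $v$ its full range $[-1,1]$, while every IF-SMPC design loses a fixed part of it.

Let $b=\max_{w\in\mathcal W}|w_{(1)}|$. Choose an integer $\nu$ with $c_p\sqrt\nu\ge2b$, and put
$$\varepsilon=2^{-\nu},\qquad\Delta=\frac{\varepsilon}{2+\varepsilon},\qquad\varphi_i(t)=\frac{w_{(1)}(t-2M-i+1)}{b},\quad i=1,\dots,\nu .$$
Then $\varphi\in[-1,1]^\nu$. For $\sigma\in\{\pm1\}^\nu$, let $\alpha_\sigma=\sigma^\top\varphi+z_\sigma$, where $(z_\sigma)$ ranges over the subspace $\{\operatorname{avg}_\sigma z_\sigma\sigma=0\}$.

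The scalar $v$ and the coordinates of $z$ in a basis of this subspace are the stored inputs of a delay plant. The realizable vectors $\alpha$ are exactly those with
$$\operatorname{avg}_\sigma\alpha_\sigma\sigma=\varphi.\tag{22}$$
The constrained outputs of the block are
$$v,\qquad v-\varepsilon\alpha_\sigma\ \ (\sigma\in\{\pm1\}^\nu),\qquad\tfrac12(v+\operatorname{avg}_\sigma\alpha_\sigma).\tag{23}$$
For zero inputs, they are bounded by $\nu2^{-\nu}\le1/2$, as Lemma 4 requires.

*Claim 1. For every $v\in[-1,1]$ and $\varphi\in[-1,1]^\nu$, there is a uniformly bounded choice of $z$ that keeps all outputs (23) in $[-1,1]$.*

For $v=\pm1$, take $\alpha_\sigma=\pm\prod_i(1\pm\sigma_i\varphi_i)$. This satisfies (22), $\operatorname{avg}_\sigma\alpha_\sigma=\pm1$ and $0\le\pm\varepsilon\alpha_\sigma\le1$. For other values of $v$, interpolate linearly.

*Claim 2. Under IF-SMPC with any tube, the error $e$ of $v$ satisfies $|v-e|\le1-\max\{q(e),\Delta\}$.*

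Let $e_\sigma$ be the error of $\alpha_\sigma$, that is, the corresponding linear function of $\sum_{l<t}X_lw(t-1-l)$. For $M=\infty$, the error of each stored disturbance is that disturbance itself. Hence (22) gives $\operatorname{avg}_\sigma e_\sigma\sigma=\varphi$, and
$$\frac\nu{b^2}=\mathbb E|\varphi|^2=\operatorname{avg}_\sigma\mathbb E[e_\sigma\,\sigma^\top\varphi]\le\frac{\sqrt\nu}b\operatorname{avg}_\sigma\|e_\sigma\| .$$
By (4) and the choice of $\nu$, it follows that $\operatorname{avg}_\sigma q(e_\sigma)\ge2$.

Write $v'=v-e$ and $\alpha'_\sigma=\alpha_\sigma-e_\sigma$. Condition (9) for the outputs (23) and the triangle inequality give
$$|v'|\le1-q(e),\qquad|v'-\varepsilon\alpha'_\sigma|\le1+q(e)-\varepsilon q(e_\sigma),\qquad|v'+\operatorname{avg}_\sigma\alpha'_\sigma|\le2 .$$
Inserting these bounds into the identity
$$(2+\varepsilon)v'=v'+\operatorname{avg}_\sigma(v'-\varepsilon\alpha'_\sigma)+\varepsilon(v'+\operatorname{avg}_\sigma\alpha'_\sigma)$$
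yields
$$(2+\varepsilon)|v'|\le2+2\varepsilon-\varepsilon\operatorname{avg}_\sigma q(e_\sigma)\le2 .$$
Thus $|v'|\le1-\Delta$, which proves Claim 2.

**Part II. Proof of (b).** Take one block. Let $x_{\mathrm r}$ have $v=1$ and all other entries zero, and let
$$\ell=(v-1)^2+\delta\big(|x-x_{\mathrm r}|^2+|u|^2\big).$$
The constant $\ell(0,0)$ is subtracted from each term of the objective in (8). The proof of Lemma 4 is unaffected by the linear term.

Lemma 4 and Claim 1 with $v=1$ give $0<J_M=O(\delta)$. Under IF-SMPC, Claim 2 gives $\mathbb Ev=\mathbb E[v-e]\le1-\Delta$, so $J_\infty\ge\Delta^2$. Letting $\delta\to0$ proves (b).

**Part III. The plant for (a).** Let $p>p_{\mathrm G}$, and let $n$ be large. Define $\omega(t)\in\mathbb R^n$ by $\omega_i(t)=w_{(1)}(t-2M-i+1)$. For each $s\in\{\pm1\}^n$, take one block with its own inputs $v_s$ and $z^s$. Put
$$\Gamma v=\sqrt n\,\operatorname{avg}_s v_ss,\qquad\ell=\frac1n|m\omega-\Gamma v|^2+\delta\big(|x|^2+|u|^2\big).$$
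The task is to represent $m\omega$ with bounded coefficients in a redundant frame, as in Kashin representations [20].

Let $\operatorname{dist}$ be the distance from $m\omega$ to the convex set $\{\Gamma v:|v_s|\le1\text{ for all }s\}$. In terms of the support function of this set,
$$\operatorname{dist}=\max_{|a|\le1}\Big(m\,a^\top\omega-\sqrt n\,\operatorname{avg}_s|a^\top s|\Big).$$
We use the following form of the Berry–Esseen theorem [13, Thm. 5.16]. There is a universal constant $C$ such that, for every $a\in\mathbb R^n$,
$$\big|\operatorname{avg}_s|a^\top s|-m|a|\big|\le C\max_i|a_i| .$$

Split $a=a'+a''$, where $a'$ contains the entries of modulus greater than $n^{-1/4}$. Then $\sum_i|a'_i|\le n^{1/4}$, so $a'^\top\omega\le bn^{1/4}$. By Jensen's inequality,
$$\operatorname{avg}_s|a^\top s|\ge\operatorname{avg}_s|a''^\top s|\ge m|a''|-Cn^{-1/4}.$$
Consequently,
$$\operatorname{dist}\le(b+C)\,n^{1/4}+(|\omega|-\sqrt n)_+ .$$
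Moreover, $\mathbb E(|\omega|-\sqrt n)^2\le\mathbb E(|\omega|^2-n)^2/n\le b^4$. Thus $\mathbb E\operatorname{dist}^2/n=O(n^{-1/2})$.

For each $n$, choose $\delta>0$ so small that the regularization contributes at most $n^{-1/2}$ for the bounded inputs of Claim 1. Lemma 4 then gives
$$0<J_M=O(n^{-1/2}).\tag{24}$$

**Part IV. Lower bound for IF-SMPC.** Let $\xi_s=s^\top\omega/\sqrt n$. By Lemma 2(iii), inequality (12) holds for all $\xi_s$, with $\theta<1$ independent of $n$. For every tube, Claim 2 and (13) give
$$\mathbb E[v_s\xi_s]\le\big(1-(1-\theta)\Delta\big)\,\mathbb E|\xi_s| .$$
Here $\mathbb E|\xi_s|$ does not depend on $s$ and tends to $m$. For all large $n$, we obtain
$$\frac1n\,\mathbb E\big[\omega^\top(m\omega-\Gamma v)\big]=m-\operatorname{avg}_s\mathbb E[v_s\xi_s]\ge\tfrac12(1-\theta)\Delta m .$$
Since $\mathbb E|\omega|^2=n$, the Cauchy–Schwarz inequality yields
$$J_\infty\ge\tfrac14(1-\theta)^2\Delta^2m^2 .$$
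This bound does not depend on $n$ or $\delta$. Together with (24), it shows that $J_\infty/J_M\to\infty$ as $n\to\infty$. ∎
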